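# Why does fast fictitious play converge? A pigeonhole proof for skew-symmetric games

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We give a short proof of Kummer's convergence theorem for modR2, an accelerated form of fictitious play. The game is a skew-symmetric $(n,n)$ matrix with maximal entry $a$ and a positive entry in every column. We show that the first $s$ stepsizes add up to at least $s^{(n-1)/(n-2)}/(16a)$, for all feasible initial vectors and all ways of breaking ties. The induction over subgames is replaced by one application of the pigeonhole principle to the current payoff vector. For the same matrices, the argument also proves Robinson's theorem with an explicit rate and, if the entries are rational, Kummer's estimates for modR1.

**Key words.**
matrix games, fictitious play, rate of convergence, pigeonhole principle.

## 1 Introduction

Fictitious play goes back to Brown [2]. J. Robinson [7] established its convergence for matrix games by an induction which deletes one strategy at a time, and Shapiro [8] extracted a rate from her proof. A second route passes through continuous-time dynamics, cf. Harris [4] and Hofbauer and Sorin [5]. It gives convergence of the discrete process, but not its rate. That the rate must deteriorate with the dimension was shown by Daskalakis and Pan [3] for adversarial tie-breaking. Abernethy, Lazarsfeld and Wibisono [1], extending an example of Wang [9], showed it without any ties after the first step.

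Kummer [6] introduced two versions with long steps, modR1 and modR2, for skew-symmetric $(n,n)$ matrices with a positive entry in every column. His main convergence result [6, Theorem 3] concerns the sum $t(s)$ of the first $s$ stepsizes of modR2. It provides some $c=c(A)>0$ such that, for all feasible initial vectors and all $s>0$,

$$t(s)\ \ge\ c\,s^{p},\qquad p=\frac{n-1}{n-2}. \tag{1.1}$$

His proof adapts Robinson's induction. It settles $n=3$ separately, cuts the run into blocks, and restarts the algorithm in a subgame whenever a block omits a strategy. The exponent then comes from a recursion in $n$.

Here we prove (1.1) directly, with $c=1/(16a)$, where $a$ is the maximal entry of $A$. We look at the distances of the $n$ current payoffs from their maximum. Being few, they miss some interval $[L,KL)$ with a large ratio $K$. Skew-symmetry then forces some payoff to have dropped by at least $(K-1)L$ during the last $L$ steps, so these steps were long on average.

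Section 2 recalls the algorithms. Section 3.1 contains the only lemma, and section 3.2 proves (1.1). In section 3.3, which is not needed for (1.1), the same argument gives the other two theorems of [6]: Robinson's theorem in its skew-symmetric form, and the comparison with modR1 for rational matrices. No result from the literature is used in the proofs.

**Notations:** We write $\max z$ for the greatest component of $z\in\mathbb R^n$, $e^i$ for the $i$th unit vector, $A_{.i}$ for column $i$ of $A$, and $[r]$ for the integer part of $r$. Always $a=\max_{i,j}a_{i,j}$ and $p=(n-1)/(n-2)$.

## 2 The algorithms

Our standing hypothesis is that of [6]:

(A1) $A=-A^T$ is a real $(n,n)$ matrix with a positive entry in every column.

Then $n\ge3$, $a>0$ and $|a_{i,j}|\le a$. The error of a probability vector $x$ is $\alpha(x)=\max Ax$. It is non-negative and vanishes exactly at the optimal strategies.

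### 2.1 The common scheme

*Start with $y(0)=0$ and $z(0)=\zeta$, where $\zeta\in\mathbb R^n$ is feasible, i.e., $\max\zeta=0$. In step $s\ge0$, select any index $i=i(s)$ with $z(s)_i=\max z(s)$, called active, and with a stepsize $h(s)>0$ put*

$$y(s+1)=y(s)+h(s)\,e^i,\qquad z(s+1)=z(s)+h(s)\,A_{.i}.\qquad\diamond \tag{2.1}$$

We abbreviate

$$M(s)=\max z(s),\qquad t(s)=\sum_{v<s}h(v),\qquad d_i(s)=M(s)-z(s)_i,$$

and call $d_1(s),\dots,d_n(s)\ge0$ the *deficits* at step $s$. Since $a_{i,i}=0$, a step leaves its active component unchanged. In particular, $M$ is nondecreasing.

Because $z(s)=\zeta+Ay(s)$, the strategy $x(s)=y(s)/t(s)$, $s>0$, fulfills

$$\alpha(x(s))\ \le\ \frac{M(s)+\max(-\zeta)}{t(s)},\qquad\text{with equality if }\zeta=0. \tag{2.2}$$

The three algorithms differ only in their stepsizes.

### 2.2 The R-method and modR1

Ordinary fictitious play, the *R-method*, takes $h(s)=1$. The algorithm *modR1*, whose steps we count by $\sigma$, takes

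$$h(\sigma)=[q]+1,\qquad q=\min_k\Big\{\frac{d_k(\sigma)}{a_{k,i}}\ \Big|\ a_{k,i}>0\Big\},\qquad i=i(\sigma). \tag{2.3}$$

For $\lambda\ge0$, component $i$ of $z(\sigma)+\lambda A_{.i}$ is maximal if and only if $\lambda\le q$. So this step consists of $[q]+1$ R-steps with active index $i$. The last of them raises the maximum, and the others do not change it. Hence $\sigma$ steps of modR1 are $t(\sigma)$ steps of the R-method, and

$$0<M(\sigma+1)-M(\sigma)\le a. \tag{2.4}$$

### 2.3 The algorithm modR2

The algorithm *modR2* takes

$$h(s)=\min_k\Big\{\frac{1+d_k(s)}{a_{k,i}}\ \Big|\ a_{k,i}>0\Big\},\qquad i=i(s). \tag{2.5}$$

This is the first $\lambda>0$ at which some component of $z(s)+\lambda A_{.i}$ reaches $M(s)+1$. It is at least $1/a$. Therefore

$$M(s)=s\qquad\text{and}\qquad a\,t(s)\ge s. \tag{2.6}$$

## 3 Estimates of convergence

### 3.1 Preliminaries

**Lemma 1** *In the scheme (2.1), for any steps $0\le u<s$, there is an index $i$ such that*

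$$M(s)-M(u)\ \le\ d_i(s)\ \le\ M(s)-M(u)+a\,\big(t(s)-t(u)\big).\qquad\diamond \tag{3.1}$$

**Proof.** The vector $w=y(s)-y(u)$ is non-negative and not zero, and

$$w^T\big(z(s)-z(u)\big)=w^TAw=0 .$$

So some $i$ with $w_i>0$ satisfies $z(s)_i\le z(u)_i\le M(u)$. This is the left inequality.

Since $w_i>0$, the index $i$ was active at a step $v$ with $u\le v<s$, and there $z(v)_i=M(v)\ge M(u)$. From step $v$ to step $s$, this component loses at most $a\,(t(s)-t(v))\le a\,(t(s)-t(u))$. This is the right inequality. □

### 3.2 Convergence of modR2

**Theorem 1** *Under (A1), for every feasible $\zeta$ and every choice of the active indices, modR2 satisfies*

$$t(s)\ \ge\ \frac{s^{p}}{16\,a}\qquad\text{for all }s>0,\quad\text{where }p=\frac{n-1}{n-2}.\qquad\diamond$$

**Proof.** Fix an integer $K\ge2$. We show by induction on $s\ge 0$ that

$$a\,t(s)\ \ge\ (K-1)\,\big(s-2K^{n-2}\big). \tag{3.2}$$

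This is trivial for $s\le2K^{n-2}$, so let $s$ be larger. Consider the $n-1$ disjoint intervals

$$[L,\,KL),\qquad L=2,\ 2K,\ \dots,\ 2K^{n-2}.$$

Two of the $n$ deficits at step $s$ lie in none of them: by (2.6), the index $i(s)$ has deficit $0$ and the index $i(s-1)$ has deficit $1$. Hence some interval $[L,KL)$ contains no deficit. For this $L$ and $u=s-L$, Lemma 1 gives an index $i$ with

$$L\ \le\ d_i(s)\ \le\ L+a\,\big(t(s)-t(s-L)\big).$$

By the choice of $L$, even $d_i(s)\ge KL$. Thus

$$a\,\big(t(s)-t(s-L)\big)\ \ge\ (K-1)\,L,$$

and adding (3.2) for $s-L$ gives (3.2) for $s$.

Now, given $s>0$, take $K=[(s/4)^{1/(n-2)}]$. Then $a\,t(s)\ge(K-1)s/2$, by (3.2) if $K\ge2$ and trivially otherwise. Averaging this with $a\,t(s)\ge s$ and using $p\le2$, we obtain

$$a\,t(s)\ \ge\ (K+1)\,\frac s4\ \ge\ \Big(\frac s4\Big)^{p}\ \ge\ \frac{s^p}{16}.\qquad\square$$

This is [6, Theorem 3], with a constant that depends on $A$ only through $a$. By (2.2) and (2.6), the error tends to zero for every feasible $\zeta$. For $\zeta=0$ it is at most $16\,a\,s^{-1/(n-2)}$.

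**Remark 1** Lemma 1 rests on two observations: the bilinear form vanishes on the diagonal, and a recently active component cannot have fallen far. Both come from Robinson [7], and they correspond to (4.3)–(4.5) in [6]. The induction proofs there apply them to blocks of prescribed length in which every index is active, and need subgames for all other blocks. Lemma 1 holds for every block because the identity is applied to the increment of $y$. Finding an empty interval among geometric scales is a familiar device of analysis. Our contribution is to apply it to the deficits, so that $z(s)$ itself selects the length of the block. ◇

### 3.3 The R-method and modR1

The next statement contains Robinson's theorem in the form of [6, Theorem 1]. It is the skew-symmetric counterpart of Shapiro's estimate [8].

**Theorem 2** *Under (A1), for every feasible $\zeta$ and every choice of the active indices, the R-method satisfies*

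$$\frac{M(s)}{s}\ \le\ 6\,a\,s^{-1/(n-1)}\qquad\text{for all }s>0.\qquad\diamond$$

**Proof.** Here $t(s)=s$, and $M$ grows by at most $a$ per step. Fix an integer $K\ge1$. We show by induction on $s\ge0$ that

$$M(s)\ \le\ \frac{2a}{K}\,\big(s+K^{n-1}\big). \tag{3.3}$$

This is clear for $s=0$, so let $s>0$. The $n$ intervals

$$(2aL/K,\ 2aL],\qquad L=1,\ K,\ \dots,\ K^{n-1},$$

are disjoint (and empty if $K=1$), while at most $n-1$ deficits at step $s$ are positive. Choose $L$ such that its interval contains no deficit, and put $u=\max\{s-L,0\}$. Lemma 1 gives an index $i$ with

$$M(s)-M(u)\ \le\ d_i(s)\ \le\ 2aL .$$

By the choice of $L$, even $d_i(s)\le2aL/K$. Thus $M(s)\le M(u)+2aL/K$. If $u=0$, then (3.3) follows from $M(0)=0$ and $L\le K^{n-1}$. Otherwise it follows from (3.3) for $u=s-L$.

Given $s>0$, take $K=[s^{1/(n-1)}]\ge\frac12 s^{1/(n-1)}$. Then (3.3) yields $M(s)\le 4a\,s^{1/p}+2a\,s^{1/p}$, and $1/p=1-1/(n-1)$. □

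We deduce [6, Theorem 2], now with a rate.

**Corollary 1** *Let (A1) hold, let all $a_{i,j}$ be rational with common denominator $Q>0$, and let $\zeta=0$. Let $s=t(\sigma)$ be the number of R-steps contained in $\sigma>0$ steps of modR1, and let $\delta(s)$ be the error after them. Then*

$$\frac sa\,\delta(s)\ \le\ \sigma\ \le\ Q\,s\,\delta(s)\qquad\text{and}\qquad\delta(s)\le6\,a\,s^{-1/(n-1)}.\qquad\diamond$$

**Proof.** By (2.2), $s\,\delta(s)$ is the sum of the first $\sigma$ increments (2.4). Each of them is a positive integer multiple of $1/Q$, hence lies in $[1/Q,\,a]$. The bound for $\delta(s)$ is Theorem 2. □

**Remark 2** For such rational matrices, an estimate (1.1) holds for modR1 and every feasible $\zeta$, cf. [6, Remark 3]. Indeed, among $n+1$ consecutive steps of modR1 some index is active twice. By (2.4), its component has grown in between, necessarily by a multiple of $1/Q$. So $M(\sigma+n)\ge M(\sigma)+1/Q$. Theorem 2, applied to $t(\sigma)\ge1$ R-steps, now gives for $\sigma>0$

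$$\sigma\ \le\ n\,\big(1+Q\,M(\sigma)\big)\ \le\ n\,(1+6aQ)\ t(\sigma)^{1/p}.\qquad\diamond$$

Our exponent $p$ is the one obtained in [6]. Whether it can be increased for $n>3$ is not decided here.
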